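# THE PRICE OF ESTIMATING A LIPSCHITZ CONDITIONAL MEDIAN INSTEAD OF A CONDITIONAL MEAN

Claude

*Autonomous unpublished manuscript*

Suppose that a conditional median is bounded and Lipschitz on the unit cube of $\mathbf R^d$, that the design density is bounded above and below, and that the conditional density near the median lies between a fixed constant and $M$ times that constant. Set $r=1/(2+d)$. For $n^r\ge C\sqrt d$ and $1\le q\le 2^d$, the minimax $L^q$ error is shown to be
$$\min\{d,\ q+\log M,\ q+\log n^r\}\,d^{-1/2}n^{-r},$$
up to absolute constants. For a conditional mean with sub-Gaussian errors the first factor is $\min\{d,q\}$. Thus, in $L^2$ and in high dimension, the median requires exponentially more observations than the mean once $M$ exceeds an absolute constant. For an infinite-dimensional design with $M=\infty$, the two optimal rates of convergence differ by the factor $\sqrt{\log n}$.

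**1. Introduction.** Let $\mathbf X$ be a $d$-dimensional covariate, let $Y$ be a real response and let $\theta(\mathbf x)$ be the median of $Y$ given $\mathbf X=\mathbf x$. The function $\theta$ is assumed to be Lipschitz and is to be estimated from $n$ independent copies of $(\mathbf X,Y)$. The question studied here is whether this is harder than estimating a conditional mean.

Stone (1982) found the optimal rates for the conditional mean and asked whether they carry over to the median. Truong (1989) showed that they do for Lipschitz functions. He proved that the $L^q$ error of a local median is at most a fixed multiple of $n^{-1/(2+d)}$, with probability tending to one. His condition on the conditional density is only that it be bounded above and below near the median, and his proof uses only the lower bound. Chaudhuri (1991a, b) treated higher smoothness. Under further regularity of the errors, the parallel with the mean has been extended to asymptotic bias and variance by Fan, Hu and Truong (1994), and to Gaussian approximation and adaptation by Brown, Cai and Zhou (2008) and Cai and Zhou (2009). Zhao and Yang (2023) obtained minimax rates in general location-scale models.

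These results suggest that passing from the mean to the median merely replaces the error variance by $1/(4h^2)$, where $h$ is the density at the median. The cost in observations would then be a bounded factor, and a larger density could only help. It is shown below that both conclusions fail, in the minimax sense, under conditions of Truong's form. The optimal errors for the median and the mean are determined up to absolute constants, and their ratio is governed by the *upper* bound on the density. In $L^2$ the ratio of the required sample sizes can be as large as $d^{\,d}e^{O(d)}$. In that extreme case the local median is optimal to within a factor that does not depend on the dimension.

The reason is as follows. The data determine local averages of the conditional distribution function. If the density can vary by a factor $M$, this function can grow exponentially over a short range, so that one observes local averages of $e^{\theta/b}$, for a small $b$, rather than of $\theta$. In high dimension a Lipschitz function can have peaks that dominate such averages but are too scattered to be detected.

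Several tools are borrowed. The upper bound for the mean in $L^2$ is essentially the classical orthogonal series bound, and its factor $d^{-1/2}$ appears in the approximation results of Kühn, Sickel and Ullrich (2014). Repeated smoothing of residuals goes back to Tukey (1977). Lower bounds by moment matching were developed by Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019), among others. The replacement of noisy observations by erased ones, followed by a percolation bound, is taken from Polyanskiy and Wu (2017, 2020). Lemma 3 is a simple padded random partition; see Mendel and Naor (2007).

The results are stated in Section 2 and proved in Section 3.

**2. Statement of results.** Let $U=[0,1]^d$, let $\|\cdot\|$ be the Euclidean norm and let $\|\cdot\|_q$ be the $L^q$ norm on $U$. Set $r=1/(2+d)$. Throughout, $1\le q\le2^d$ and $1\le M\le\infty$. The letters $c$ and $C$ denote positive *absolute* constants, which may change from one occurrence to the next.

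Since the dependence on $d$ is at issue, all constants in the conditions other than $M$ are given numerical values.

CONDITION 1. $|\theta(\mathbf x)|\le1$ and $|\theta(\mathbf x)-\theta(\mathbf x')|\le\|\mathbf x-\mathbf x'\|$ for $\mathbf x,\mathbf x'\in U$.

CONDITION 2. $\mathbf X$ takes values in $U$ and has a density $f$ with $\frac12\le f\le2$ there.

The next condition imposes no continuity on the conditional density, either in $\mathbf x$ or in $y$.

CONDITION 3. Given $\mathbf X=\mathbf x$, the response has median $\theta(\mathbf x)$ and a density satisfying
$$1/8\le h(y|\mathbf x)\le M/8\qquad\text{for }|y-\theta(\mathbf x)|<1.$$

For the conditional mean it is replaced by a bound on the tails.

CONDITION 3′. $E[\exp\{\lambda(Y-\theta(\mathbf X))\}\mid\mathbf X]\le\exp(\lambda^2/2)$ for all real $\lambda$. In particular, $\theta(\mathbf X)=E(Y|\mathbf X)$.

The *local median of radius* $\delta$ at $\mathbf x$ is the median of the $Y_i$ with $\|\mathbf X_i-\mathbf x\|\le\delta$, truncated to $[-1,1]$. It is zero if there are no such observations. The local average is defined in the same way. Set
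$$\Lambda=\min\{d,\ q+\log M,\ q+\log n^r\},\qquad \Lambda_0=\min\{d,q\}.$$

THEOREM 1. *Suppose that $n^r\ge C\sqrt d$. There is an estimator $\hat\theta_n$, whose definition depends only on $n,d,q$ and $M$, such that*
$$P\big(\|\hat\theta_n-\theta\|_q\ge C\Lambda d^{-1/2}n^{-r}\big)\le4^{-d}$$
*whenever Conditions 1–3 hold. If $\Lambda=d$, it can be taken to be a local median.*

THEOREM 2. *Suppose that $n^r\ge\sqrt d$. For every estimator $\hat\theta_n$ there is a distribution satisfying Conditions 1–3, with $\mathbf X$ uniform, for which*
$$P\big(\|\hat\theta_n-\theta\|_q\ge c\Lambda d^{-1/2}n^{-r}\big)\ge\tfrac13.$$

THEOREM 3. *Theorems 1 and 2 remain true when Condition 3 is replaced by Condition 3′, $\Lambda$ by $\Lambda_0$ and the local median by the local average. The lower bound holds with standard normal errors.*

Let $N_{\rm med}(\epsilon)$ be the least sample size at which some estimator has $L^q$ error less than $\epsilon$ with probability at least $\frac34$, for all distributions satisfying Conditions 1–3. Define $N_{\rm mean}(\epsilon)$ likewise with Condition 3′. Solving the preceding bounds for $n$ gives the following comparison.

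COROLLARY. *Fix $d,q$ and $M$, and set $Q=\min\{d,q+\log M\}/\min\{d,q\}$. For all sufficiently small $\epsilon$,*
$$(cQ)^{d+2}\le N_{\rm med}(\epsilon)/N_{\rm mean}(\epsilon)\le(CQ)^{d+2}.$$
*In particular, for $q\le2$ the ratio exceeds $2^d$ when $M\ge C$ and $d\ge C$, and it is $d^{\,d}e^{O(d)}$ when $M\ge e^d$.*

The densities used for Theorem 2 vary on a scale that shrinks with $n$. When $d$ is at least of order $\sqrt{\log n}$, nearly the same loss occurs with smooth densities. Set
$$L=\min\{d,\ \log M,\ \log n^r\}.$$

THEOREM 4. *Suppose that $\sqrt d\le n^r\le e^d$ and $L\ge C$. Then Theorem 2 holds, with $L/\log\log L$ in place of $\Lambda$, even if every $h(\cdot|\mathbf x)$ is required to have Lipschitz constant at most $M^2$.*

The last result concerns a single model in which the two rates of convergence differ. Call a sequence $a_n$ *optimal* if some estimator has error $O_p(a_n)$ uniformly over the model, while for large $n$ every estimator has error at least $ca_n$ with probability at least $\frac13$ under some member of the model.

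THEOREM 5. *Let $U=\prod_{j\ge1}[0,e^{-j}]\subset\ell^2$, let $\mathbf X$ have independent uniform coordinates and measure the error in $L^q(P_{\mathbf X})$, where $1\le q\le2$. Under Conditions 1 and 3 with $M=\infty$, the optimal rate is*
$$(\log n)^{1/4}\exp\big(-\sqrt{2\log n}\big),$$
*and a local median attains it. Under Conditions 1 and 3′, the optimal rate is*
$$(\log n)^{-1/4}\exp\big(-\sqrt{2\log n}\big).$$

REMARK 1. The conditional densities in the proof of Theorem 2 are at least $\frac18$ throughout their support, which is an interval. Each error can therefore be written as $T_{\mathbf x}(Z)$, where $Z$ is $N(0,32/\pi)$ and $T_{\mathbf x}$ is an increasing contraction fixing zero. With the errors $Z$ themselves, Theorem 3 applies after rescaling. Hence shrinking the errors toward zero in an unknown way can make estimation harder. Moitra, Perry and Wein (2016) found an effect of this kind in community detection.

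REMARK 2. For fixed finite $d$ the power of $n$ is the same for the median and the mean, in agreement with Truong (1989). The constants $c$ and $C$ are not sharp, so no separation is claimed in low dimensions. Whether the factor $\log\log L$ in Theorem 4 can be removed is not settled here.

**3. Proofs.** Write $\varepsilon_i=Y_i-\theta(\mathbf X_i)$. The volume $\omega(\rho)$ of a ball of radius $\rho$ in $\mathbf R^d$ satisfies $\omega(\rho)\le(5\rho/\sqrt d)^d$.

PROOF OF THEOREM 1. The upper bound of Theorem 3 is proved at the same time. Under Condition 3 set $\psi(s)=\operatorname{sgn}s$. Under Condition 3′ set $\psi(s)=s$ and read $\Lambda_0$ for $\Lambda$. The first lemma is a version of Truong's argument.

LEMMA 1. *Suppose that Condition 1 and Condition 3 (respectively, 3′) hold and that $P(\|\mathbf X-\mathbf x\|\le\delta)\ge P_\delta>0$. Then the local median (respectively, average) $\tilde\theta$ of radius $\delta$ satisfies*
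$$\big(E|\tilde\theta(\mathbf x)-\theta(\mathbf x)|^p\big)^{1/p}\le\delta+C\{p/(nP_\delta)\}^{1/2},\qquad p\ge1.$$

PROOF. Let $0<s\le2$ and $\xi_i=1_{\{\|\mathbf X_i-\mathbf x\|\le\delta\}}\psi(\varepsilon_i-s)$. If $\tilde\theta(\mathbf x)>\theta(\mathbf x)+\delta+s$, then $\sum\xi_i\ge0$; this includes the case of an empty ball. Let $P'\ge P_\delta$ be the probability of the ball.

Under Condition 3, $E\xi_i\le-P's/8$ and $E\xi_i^2\le P'$, so $E\exp(s\xi_i/16)\le1-P's^2/256$. Under Condition 3′, $E\exp(s\xi_i)\le1-P'(1-e^{-s^2/2})\le1-P's^2/8$. Treating the other tail in the same way gives
$$P\big(|\tilde\theta(\mathbf x)-\theta(\mathbf x)|>\delta+s\big)\le2\exp(-nP_\delta s^2/256).$$
The left side vanishes for $s>2$. Integration completes the proof. □

A large integer $A$ and then a small $\kappa\in(0,1)$ will be chosen, both absolute. Set $R=\kappa\sqrt d\,n^r$. The hypothesis on $n$ allows us to assume $2d\le R\le n^{2r}$. Split the sample into $d+1$ blocks of size $n'\ge n/(4d)$.

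Compute $\tilde\theta$ from the first block with $\delta=d/R$. Every $\mathbf x\in U$ is a vertex of a cube of side $\delta/\sqrt d$ contained in $U$. Thus we may take $P_\delta=\frac12(\sqrt d/R)^d$, which gives $n'P_\delta\delta^2\ge\kappa^{-d-2}/8$. For small $\kappa$ the bound in Lemma 1, with $p=2^d$, is at most $2\delta$. By Markov's inequality,
$$P\big(\|\tilde\theta-\theta\|_{2^d}>6d/R\big)\le3^{-2^d}\le9^{-d}.\tag{3.1}$$
The same holds if the whole sample is used. This proves the theorem when $\Lambda=d$.

Suppose now that $\Lambda<d$. Each further block will be used to halve both the error bound and the index of the norm.

LEMMA 2. *Let $\Lambda\le p<d$, and let $\vartheta$ be a fixed function satisfying Condition 1 with $\|\vartheta-\theta\|_{2p}\le2A^3p/R$. From $\vartheta$ and one block one can compute a function $\vartheta'$ satisfying Condition 1 such that*
$$P\big(\|\vartheta'-\theta\|_p>A^3p/R\big)\le16^{-d}.$$

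PROOF. Set $\eta=p/R\le1$, $w=A\sqrt p/R$, $J=A^6$ and $\Delta=\theta-\vartheta$. Let $F:\mathbf R^d\to U$ replace each coordinate by its distance from the nearest even integer. With $\mathbf Z$ standard normal in $\mathbf R^d$, put
$$Hg(\mathbf x)=Eg(F(\mathbf x+w\mathbf Z)).$$
The operator $H$ is a contraction on every $L^p(U)$. Its eigenfunctions are the orthonormal cosine products $e_\nu$, $\nu\in\{0,1,\dots\}^d$, with eigenvalues $\lambda_\nu=\exp(-\pi^2w^2\|\nu\|^2/2)$.

For $y$ in the grid $\{j\eta:j\in\mathbf Z,\ |j|\le J\}$ define
$$S_y(\mathbf x)=\frac1{n'}\sum_i\sum_{\|\nu\|\le R}\lambda_\nu e_\nu(\mathbf x)e_\nu(\mathbf X_i)\,\psi(Y_i-\vartheta(\mathbf X_i)-y).$$
Let $\hat y(\mathbf x)$ be the least grid point with $S_y(\mathbf x)\le0$, or zero if there is none. Let $\vartheta'$ be a point nearest to $\vartheta+\hat y$ in $L^p$, chosen measurably from the compact class defined by Condition 1.

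We first study the population quantities. Put $m(\mathbf x,s)=f(\mathbf x)E[\psi(\varepsilon_1+s)|\mathbf X_1=\mathbf x]$. Then
$$\tfrac18\min(|s|,1)\le m(\mathbf x,s)\operatorname{sgn}s\le2e^{2p}(|s|+\eta),\qquad m(\mathbf x,0)=0.\tag{3.2}$$
This is immediate under Condition 3′. Under Condition 3 the upper bound follows from $|m|\le2\min(M|s|,1)$ and $\min(M,R)\le\min(M,n^r)^2\le e^{2p}$.

The function $\Delta\circ F$ has Lipschitz constant 2 on the torus $(\mathbf R/2\mathbf Z)^d$. Its increment from $\mathbf x$ to $\mathbf x+w\mathbf Z$ is
$$w\int_0^1\langle\nabla(\Delta\circ F)(\mathbf x+sw\mathbf Z),\mathbf Z\rangle\,ds$$
almost surely when $\mathbf x$ is uniform on the torus. In that case $\mathbf x+sw\mathbf Z$ is independent of $\mathbf Z$. Since a standard normal variable has $L^p$ norm at most $\sqrt p$,
$$\|\Delta-H\Delta\|_p\le2w\sqrt p=2A\eta.\tag{3.3}$$

Set $u_y(\mathbf x)=m(\mathbf x,\Delta(\mathbf x)-y)$. We claim that, for either choice of sign,
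$$\pm(H\Delta(\mathbf x)-y)\ge10A^2\eta\quad\text{implies}\quad\pm Hu_y(\mathbf x)>\eta/10.\tag{3.4}$$
Consider the plus sign and let $T=\Delta(F(\mathbf x+w\mathbf Z))-y$. An $a$-Lipschitz function of $\mathbf Z$ falls below its mean by $z$ or more with probability at most $\exp(-z^2/2a^2)$ [Boucheron, Lugosi and Massart (2013), Theorem 5.6]. Taking $a=2w$ gives
$$E(2\eta-T)_+\le\eta\int_{8A^2}^\infty\exp(-ps^2/8A^2)\,ds\le e^{-8p}\eta.$$
By (3.2), $m(\cdot,s)\ge\eta/8-3e^{2p}(2\eta-s)_+$ for every real $s$. Hence $Hu_y(\mathbf x)\ge(\frac18-3e^{-6})\eta>\eta/10$. The minus sign is symmetric.

We next compare $S_y$ with $Hu_y$. The function $ES_y$ is the projection of $Hu_y$ on the frequencies $\|\nu\|\le R$. By (3.2),
$$\|ES_y-Hu_y\|_2\le e^{-A^2p}\|u_y\|_2\le2e^{(2-A^2)p}(2A^3+J+1)\eta.$$
There are at most $\omega(R+\sqrt d)\le(10\kappa)^dn^{dr}$ such frequencies. The conditional second moment of each $\psi$ term is at most $10J^2$, and $f\le2$. Therefore
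$$E\|S_y-ES_y\|_2^2\le20J^2(10\kappa)^dn^{dr}/n'\le80J^2d^2(10\kappa)^d\eta^2.$$

Let $\mathcal B$ be the set where $|S_y-Hu_y|\ge\eta/10$ for some grid point $y$. By orthogonality,
$$\operatorname{vol}(\mathcal B)\le\frac{100}{\eta^2}\sum_y\|ES_y-Hu_y\|_2^2+\frac{100}{\eta^2}\sum_y\|S_y-ES_y\|_2^2.$$
Choose $A$ so large that the first term is at most $J^{-p}/2$ for all $p\ge1$. Then choose $\kappa$ so small that the second has expectation at most $16^{-d}J^{-d}/2$ for all $d$. With probability at least $1-16^{-d}$,
$$\operatorname{vol}(\mathcal B)\le J^{-p}.\tag{3.5}$$

Assume (3.5), and divide $U$ into three parts.

(a) Where $|H\Delta|\le J\eta/2$ and $\mathbf x\notin\mathcal B$, (3.4) gives $|\hat y-H\Delta|\le(10A^2+1)\eta$.

(b) Where $|H\Delta|\le J\eta/2$ and $\mathbf x\in\mathcal B$, we have $|\hat y-H\Delta|\le2J\eta$. This part contributes at most $2\eta$ to the $L^p$ norm.

(c) Where $|H\Delta|>J\eta/2$, we have $|\hat y-H\Delta|\le3|H\Delta|\le6(H\Delta)^2/(J\eta)$. This part contributes at most $6\|\Delta\|_{2p}^2/(J\eta)\le24\eta$.

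Together with (3.3), these bounds give
$$\|\vartheta+\hat y-\theta\|_p\le(10A^2+2A+27)\eta\le A^3\eta/2$$
for large $A$. Passing to the nearest point $\vartheta'$ at most doubles the error. □

To finish, choose the integer $j_0\le d$ with $d\le2^{j_0}\Lambda<2d$. Replace $\tilde\theta$ by a nearest function in $L^{2^d}$ satisfying Condition 1. By (3.1), its error in $L^{2^{j_0}\Lambda}$ is at most $12d/R\le A^32^{j_0}\Lambda/R$, except with probability $9^{-d}$.

Apply Lem 2 with $p=2^{j_0-1}\Lambda,\dots,2\Lambda,\Lambda$, using a new block each time. The final error in $L^\Lambda$ is at most $A^3\Lambda/R$, except with probability $9^{-d}+d\,16^{-d}\le4^{-d}$. Since $q\le\Lambda$, Theorem 1 follows. □

PROOF OF THEOREM 2. From now on $\mathbf X$ is uniform, $\kappa$ is a new small absolute constant and
$$\delta=\kappa\sqrt d\,n^{-r}\le1.$$
Since $\Lambda\le\Lambda_0+L$, it suffices to prove the bound with $\Lambda_0$ in place of $\Lambda$, and then with $L$ in place of $\Lambda$ when $L$ exceeds a large absolute constant. Both parts use the next two lemmas.

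LEMMA 3. *Let $0<t\le\rho/2$. There are finitely many functions $\varphi_j:U\to[0,t]$, each with Lipschitz constant 2, with the following properties. The cells $\{\varphi_j>0\}$ are disjoint, each cell lies in a ball of radius $\rho$, and the cores $D_j=\{\varphi_j=t\}$ have total volume*
$$V\ge\exp(-1-2dt/\rho).$$

PROOF. Let $\{\mathbf z_j\}$ be a Poisson process on $\mathbf R^d$ of intensity $1/\omega(\rho)$. Let $\varphi_j(\mathbf x)$ be
$$\min\Big\{\rho,\ \min_{i\ne j}\|\mathbf x-\mathbf z_i\|\Big\}-\|\mathbf x-\mathbf z_j\|,$$
truncated to $[0,t]$. Only finitely many of these functions are nonzero on $U$, and only the volume bound needs proof. A point $\mathbf x$ lies in a core if exactly one $\mathbf z_j$ is within $\rho$ of it and that point is within $\rho-t$. This has probability $e^{-1}(1-t/\rho)^d\ge\exp(-1-2dt/\rho)$. By Fubini's theorem some realization has the required volume. □

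A sum of nonnegative functions that are positive on disjoint sets equals their maximum. It therefore inherits their common Lipschitz constant. The second lemma is a form of Assouad's argument.

LEMMA 4. *Let the distribution of $(\mathbf X,Y)$ be chosen at random, together with fair bits $v_j$. Suppose that there are numbers $a_0,a_1$ such that, for every $j$:*

(i) *the laws of the sample given $v_j=0$ and given $v_j=1$ are within $\frac1{10}$ in total variation;*

(ii) *with probability at least $\frac{19}{20}$, $\theta=a_{v_j}$ on at least three quarters of $D_j$.*

*Then, for every estimator, with probability at least $\frac13$ the error is at least $|a_1-a_0|/2$ on a set of volume at least $V/40$.*

PROOF. Choose $\hat v_j$ so that, on at least half of $D_j$, the estimate is as close to $a_{\hat v_j}$ as to the other value. By (i), $P(\hat v_j\ne v_j)\ge\frac9{20}$. By (ii), with probability at least $\frac25$ the error is at least $|a_1-a_0|/2$ on a quarter of $D_j$. The total volume of the cores for which this happens is at most $V$ and has mean at least $2V/5$. It is therefore at least $V/10$ with probability at least $\frac13$. □

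The conditional densities come from the following family. Let $b>0$ satisfy $be^L\le1$. Put $\gamma(y)=e^{y/b}$ for $0\le y\le bL$ and $\gamma(y)=1$ otherwise. Put $\beta=2-b(e^L-1-L)\in[1,2]$. For $0\le u\le1$ define a density on $[-3,3]$ by
$$8g_u(y)=\begin{cases}2-u,&-3\le y<-2,\\ \gamma(y),&-2\le y\le2,\\ \beta+u,&2<y\le3.\end{cases}\tag{3.6}$$
Its median $\theta$ solves $\int_0^\theta\gamma=u$. Thus $0\le\theta\le1$, Condition 3 holds, and
$$\theta=b\log(1+u/b)\qquad\text{for }u\le b(e^L-1).$$
The density is affine in $u$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives
$$\operatorname{KL}(g_u,g_{u'})\le(u-u')^2/4.\tag{3.7}$$

*The bound with $\Lambda_0$.* Use (3.6) with $\gamma\equiv1$ and $\beta=2$, so that $\theta=u$. Apply Lemma 3 with $\rho=\delta$ and $t=\delta\Lambda_0/(2d)$. Then $V\ge e^{-1-\Lambda_0}\ge e^{-2q}$.

Take $\theta=\sum v_j\varphi_j/2$ with independent fair bits. By (3.7), two laws of the sample that differ in one bit have divergence at most
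$$n\omega(\delta)\delta^2\le(5\kappa)^d\kappa^2d\le\tfrac1{50}.$$
Pinsker's inequality gives (i), and (ii) holds with $a_v=vt/2$. By Lemma 4, with probability at least $\frac13$ the $L^q$ error is at least
$$(t/4)(V/40)^{1/q}\ge c\Lambda_0d^{-1/2}n^{-r}.$$
This probability is an average over distributions satisfying the conditions, so the bound holds for one of them.

*The bound with $L$.* Suppose that $L$ is large, and set
$$k=\lceil\log L\rceil,\qquad\tau=(k+1)^{-2k}/10,\qquad\ell=\delta/(4d).$$
We construct two random fields that have the same moments through order $k$ but very different typical values.

Put $\alpha_{0i}=i$ for $1\le i\le k$. There are numbers $\alpha_{1i}\in(i-\frac12,i+\frac12)$ such that
$$\sum_i\alpha_{1i}=\sum_i\alpha_{0i}-\tau,\qquad\sum_i\alpha_{1i}^m=\sum_i\alpha_{0i}^m\quad(2\le m\le k).\tag{3.8}$$
To see this, let $Q_0(z)=\prod_i(1-iz)$, and let $Q_1$ be the Taylor polynomial of degree $k$ of $e^{\tau z}Q_0(z)$. The absolute differences of their coefficients sum to at most $2\tau(k+1)!$. The monic polynomials $s^kQ_0(1/s)$ and $s^kQ_1(1/s)$ therefore differ by at most $\frac15$ on $[0,k+1]$. At $\frac12,\frac32,\dots,k+\frac12$ the first has alternating signs and modulus at least $\frac14$. So the second has a root $\alpha_{1i}$ in each intervening interval. Comparing coefficients in $\log Q_1=\log Q_0+\tau z+O(z^{k+1})$ gives (3.8).

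Let $\Pi_1,\dots,\Pi_k$ be independent Poisson processes on $\mathbf R^d$ of intensity $1/(80k\,\omega(\delta))$. Define
$$\Psi_i(\mathbf x)=\exp\Big(\min\big\{(\delta-\operatorname{dist}(\mathbf x,\Pi_i))_+/\ell,\ L/2\big\}\Big),\qquad\mu=E\Psi_i(\mathbf x).$$
The value $\Psi_i(\mathbf x)$ depends only on the points within $\delta$ of $\mathbf x$. It equals 1 except with probability at most $1/(80k)$. It equals $e^{L/2}$ if there is a point within $\delta(1-L/(8d))$ of $\mathbf x$, an event of probability at least $e^{-L/4}/(160k)$. Thus $\mu\ge e^{L/4}/(160k)$.

Set
$$W_v=v\tau\mu+\sum_{i=1}^k\alpha_{vi}\Psi_i,\qquad v=0,1.$$
Since $k\log k=o(L)$, we have for large $L$
$$\tau\mu\ge e^{L/5},\qquad1\le W_v\le(k+1)^2e^{L/2}\le e^L/2,\qquad\|\nabla W_v\|\le W_v/\ell\ \text{ a.e.}\tag{3.9}$$
By (3.8), $EW_0=EW_1$. A joint cumulant of order $m\ge2$ of values of $W_v$ is $\sum_i\alpha_{vi}^m$ times the corresponding cumulant of $\Psi_1$. Hence, for arbitrary points,
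$$E\prod_{l=1}^mW_0(\mathbf x_l)=E\prod_{l=1}^mW_1(\mathbf x_l),\qquad m\le k.\tag{3.10}$$
On the other hand, with probability at least $\frac{79}{80}$ the value $W_v(\mathbf x)$ is the constant $w_v=v\tau\mu+\sum_i\alpha_{vi}$. Here $w_0\le k^2$ and $w_1\ge e^{L/5}$.

Apply Lemma 3 with $t=\ell L$ and $\rho=2dt=L\delta/2$, so that $V\ge e^{-2}$. Take $b=\ell/3$. Then $b\le n^{-r}$ and $be^L\le1$. Put
$$\chi_j=\frac{e^{\varphi_j/\ell}-1}{e^L-1}\in[0,1].$$
Independently for each cell, draw a fair bit $v_j$ and a copy $W^{(j)}$ of $W_{v_j}$. Let the conditional density at $\mathbf x$ be $g_{u(\mathbf x)}$, where $u=b\sum_j\chi_jW^{(j)}$. The conditional median is
$$\theta=b\sum_j\log\big(1+\chi_jW^{(j)}\big).$$
Since $\ell\|\nabla\chi_j\|\le2\chi_j+2/(e^L-1)$, (3.9) gives
$$\ell\,\|\nabla(\chi_jW^{(j)})\|\le3\big(1+\chi_jW^{(j)}\big)\quad\text{a.e.}$$
So every realization satisfies Conditions 1–3.

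By Markov's inequality, (ii) of Lemma 4 holds with $a_v=b\log(1+w_v)$, and for large $L$
$$a_1-a_0\ge bL/8=\kappa Ld^{-1/2}n^{-r}/96.$$
Let $\mathbb P_v$ be the law of the sample given $v_j=v$. It is shown next that
$$\operatorname{KL}(\mathbb P_0,\mathbb P_1)\le\tfrac1{50}.\tag{3.11}$$
This gives (i). Lemma 4 then yields the lower bound $cLd^{-1/2}n^{-r}$ in $L^1$, and hence in $L^q$.

*Proof of (3.11).* Condition on the design. Responses outside the $j$th cell are independent of those inside it and have the same law under both hypotheses, so they may be ignored. Set $\bar u=be^L\le1$.

Because $g_u$ is affine in $u$, the responses in the cell can be generated in two stages. Given the field, draw independent Bernoulli variables $\xi_i$ with means
$$u(\mathbf X_i)/\bar u=e^{-L}\chi_j(\mathbf X_i)W^{(j)}(\mathbf X_i)\le\tfrac12.$$
Then draw $Y_i$ from $g_{\xi_i\bar u}$. By (3.7) and Pinsker's inequality, the second stage multiplies the divergence between any two laws of $\xi_i$ by at most $\bar u^2$.

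Retain each index independently with probability $\bar u^2$. Let $Y_i'$ equal $\xi_i$ if $i$ is retained, and a blank symbol otherwise. Write $\mathcal D$ for divergence between the two hypotheses. If $T$ consists of one of $Y_l,Y_l'$ for each $l\ne i$, then $Y_i$ is independent of $T$ given $\xi_i$. The chain rule gives
$$\mathcal D(T,Y_i)\le\mathcal D(T)+\bar u^2\,\mathcal D(\xi_i|T)=\mathcal D(T,Y_i').$$
Replacing the responses one at a time, we conclude that their divergence is at most the expected divergence of the retained $\xi_i$.

Join two retained design points when they are within $2\delta$ of each other. Under either hypothesis, the $\xi_i$ in different components of this graph are independent. By (3.10), a component with at most $k$ points has the same law under both hypotheses. By (3.9), the probability of either value of $\xi_i$ changes by a factor of at most $e^L$ from one realization of either field to another. A larger component therefore contributes at most $L$ per point.

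Set
$$s=n\bar u^2\omega(2\delta)\le(10e^2\kappa)^d,$$
where we used $b\le n^{-r}$ and $L\le d$. A point in a component of size greater than $k$ begins a sequence of $k+1$ distinct retained points, each later one being within $2\delta$ of an earlier one. The first lies in a ball of radius $\rho$. The expected number of such sequences is at most
$$n\bar u^2\omega(\rho)\,k!\,s^k\le L^dk!\,s^{k+1}.\tag{3.12}$$
Since $L\le e^k$ and $k\le d$,
$$\operatorname{KL}(\mathbb P_0,\mathbb P_1)\le L^{d+1}k!\,s^{k+1}\le(10e^5\kappa)^{d(k+1)}.$$
This is at most $\frac1{50}$ for small $\kappa$, which proves (3.11) and Theorem 2. □

PROOF OF THEOREM 3. The upper bound was obtained with Theorem 1. For the lower bound, repeat the argument for $\Lambda_0$ above with $N(\theta(\mathbf x),1)$ responses. The divergence in (3.7) becomes $(u-u')^2/2$, and nothing else changes. □

PROOF OF THEOREM 4. Keep the fields and cells of the bound with $L$. Put $T=\tau\mu$, $\Phi_i=\min(\log\Psi_i,\log T)$ and
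$$B_v=v\tau E(\Psi_1\Phi_1)+\sum_i\alpha_{vi}\Psi_i\Phi_i,\qquad\Theta_v=\frac{B_v}{1+W_v}\in[0,L/2].$$
As in (3.10), the vector fields $(W_0,B_0)$ and $(W_1,B_1)$ have equal joint moments through order $k$.

The quantity $\Theta_v$ is a weighted average of at most $k+2$ values. These are zero with weight 1, each $\Phi_i$ with weight $\alpha_{vi}\Psi_i$, and, when $v=1$, the constant $\Phi_*=E(\Psi_1\Phi_1)/\mu$ with weight $T$. Observe that
$$0\le\log T-\Phi_*=E[\Psi_1\log_+(T/\Psi_1)]/\mu\le T/\mu\le1.$$
Thus every value is within $\log(k+1)$ of the smaller of $\log T$ and the logarithm of its weight.

Let $p_i$ be the normalized weights. The $i$th value differs from the one with largest weight by at most $\log(1/p_i)+2\log(k+1)$. Since $\sum p_i\log(1/p_i)\le\log(k+2)$, the weighted mean absolute deviation of the values from $\Theta_v$ is at most $6\log(k+2)$. The values and the logarithms of the unnormalized weights have Lipschitz constant $1/\ell$. Differentiation therefore gives
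$$\|\nabla\Theta_v\|\le\{1+6\log(k+2)\}/\ell\quad\text{a.e.}$$

Draw bits and copies of the fields independently for the cells, as before, and set
$$\theta=\frac{\ell}{8\log(k+2)}\sum_j\frac{\varphi_j}{t}\,\Theta^{(j)}.$$
This function satisfies Condition 1, and $0\le\theta\le Le^{-L}$. Where all $\Psi_i=1$, we have $\Theta_0=0$, while $\Theta_1=T\Phi_*/(1+w_1)\ge L/8$. Hence (ii) of Lemma 4 holds with
$$a_1-a_0\ge cLd^{-1/2}n^{-r}/\log\log L.$$

It remains to specify the densities. Let $g$ equal $\frac18$ on $[-3,3]$ and decrease linearly to zero at $\pm5$. Let $\lambda$ be the symmetric triangular density on $[2,3]$. Put $a=e^{-3L/4}$ and $\zeta(y)=\min\{1,(2-|y|/a)_+\}$. Write $W=W^{(j)}(\mathbf x)$ in the $j$th cell and $W=0$ outside the cells. Define
$$h(y|\mathbf x)=g(y)+\frac W8\Big[\zeta(y)-\frac{3a}2\{\lambda(y)+\lambda(-y)\}\Big]+\frac{(1+W)\theta(\mathbf x)}8\{\lambda(y)-\lambda(-y)\}.$$
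By (3.9), $aW$ and $(1+W)\theta$ are uniformly small for large $L$. So $h$ is a density, with Lipschitz constant at most $e^{2L}\le M^2$. On $[-a,a]$ its distribution function is $\frac12+(1+W)(y-\theta(\mathbf x))/8$. Since $\theta\le a$, Condition 3 holds.

Within a cell, $h$ is affine in $(W_v,B_v)$. Form the graph used in the proof of (3.11), now retaining every design point in the cell. Given the design, the two hypotheses yield the same law unless some component has more than $k$ points. The hypothesis $n^r\le e^d$ gives
$$n\omega(2\delta)\le(10\kappa)^dn^{2r}\le(10e^2\kappa)^d.$$
The count in (3.12) therefore bounds the probability of such a component by $\frac1{50}$. This proves (i), and Lemma 4 completes the proof. □

PROOF OF THEOREM 5. Set $d=\lfloor\sqrt{2\log n}\rfloor$. The two rates are of order $d^{1/2}e^{-d}$ and $d^{-1/2}e^{-d}$.

For the lower bounds, use conditional laws that depend only on the first $d$ coordinates. The other coordinates of the sample act as independent randomization. Averaging an estimate over the other coordinates of its argument cannot increase its error. The first $d$ coordinates are uniform on a box of volume $e^{-d(d+1)/2}$, and Lemmas 3 and 4 hold on this box with normalized volume.

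The proofs of the lower bounds used the design only through the bound $n\operatorname{vol}(B)$ for $nP(\mathbf X\in B)$. They therefore apply with $n$ replaced by $n_*=ne^{d(d+1)/2}$. Here $\log n_*^r=d+O(1)$. The corresponding $\Lambda$ is $d-O(1)$ when $M=\infty$, and $\Lambda_0\ge1$. This gives both lower bounds.

For the upper bounds put $m=d-4$, so that $ne^{-m^2/2}\ge e^{4d-8}$. For every $\mathbf x\in U$, the event that $|X_j-x_j|\le e^{-m}$ for all $j\le m$ has probability at least $\prod_{j\le m}e^{j-m}\ge e^{-m^2/2}$. On this event $\|\mathbf X-\mathbf x\|\le\sqrt{m+1}\,e^{-m}$. Lemma 1 does not depend on the dimension. It shows that the local median with this radius has root mean squared error $O(\sqrt d\,e^{-d})$.

For the mean, expand $\theta=\sum\theta_\nu e_\nu$ in the product cosine basis of $L^2(P_{\mathbf X})$. The conditional expectations of $\theta$ given finitely many coordinates have Lipschitz constant 1. Applying Parseval's identity to their gradients and passing to the limit gives
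$$\sum_\nu\theta_\nu^2\sum_j\nu_j^2e^{2j}\le1.$$
Estimate $\theta_\nu$ by $n^{-1}\sum_iY_ie_\nu(\mathbf X_i)$ if $\sum_j\nu_j^2e^{2j}\le de^{2m}$, and by zero otherwise. The integrated squared bias is at most $e^{-2m}/d$. The number of estimated coefficients is at most
$$e^d\prod_{j\ge1}\sum_{l\ge0}\exp\big(-l^2e^{2(j-m)}\big)\le e^d\prod_{j\ge1}(1+e^{m-j})\le Ce^{d+m^2/2}.$$
Each has variance at most $2/n$, so the integrated variance is $O(e^{-3d})$. The root mean squared error is therefore $O(d^{-1/2}e^{-d})$, as required. □
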